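\documentclass[10pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pon}{P_{\mathrm{on}}}
\newcommand{\Pbl}{P_{\mathrm{bl}}}
\newcommand{\pg}{p_{\mathrm{guess}}}
\newcommand{\Vmin}{V_{\min}}
\newcommand{\Vmax}{V_{\max}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{Moderate deviations for online decoding over quantum channels:\\
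a cube-root strong converse at capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moderate deviation theorems for block codes let the receiver wait for the whole codeword. We ask what survives if it must decode online, committing to message bits at the rate of the code while the transmission is in progress. We treat memoryless classical-quantum channels with an arbitrary input set, a finite-dimensional output and positive minimal dispersion, used without feedback. At capacity, the optimal probability of online success over $n$ uses is $\exp(-\Theta(n^{1/3}))$, and we find the order of its logarithm for every sequence of rates tending to capacity. The moderate deviation law above capacity of Chubb, Tan and Tomamichel continues to hold, with the same constant, exactly when the excess rate is $\omega(n^{-1/3})$. At fixed rates slightly above capacity at which the strong converse exponent has a positive second derivative, the exponent is unchanged and the next term is of order $n^{1/3}$, up to a factor $(\ln n)^{2/3}$. The converse rests on a new bound for testing a partly decodable signal against noise in the presence of quantum side information.
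\end{abstract}

\section{Introduction}

The behaviour of block codes near the capacity $C$ of a classical-quantum (c-q) channel is governed by the channel dispersion. If the dispersion is positive, the best code of length $n$ and rate $C$ is decoded correctly about half of the time, and the passage from success to failure takes place in a window of rates of width $n^{-1/2}$~\cite{TT15}. Chubb, Tan and Tomamichel~\cite{CTT17} described what happens on both sides of this window. Their result above capacity was new even for classical channels: at rate $C+n^{-t}$, with $0<t<1/2$, the optimal success probability is $\exp(-(1+o(1))n^{1-2t}/2\Vmax)$, where $\Vmax$ is the maximal dispersion.

In these statements the rate is an average over a block, and the receiver produces nothing until the block is over. Here we read the word `rate' literally. After $m$ channel uses, for every $m\le n$, the receiver must have announced the first $mR$ nats of the message, and it may not take them back. We call this \emph{online decoding}. The sender still knows the entire message in advance, and the receiver may keep a quantum memory of any size. Does the moderate deviation law above capacity still hold?

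We show that it does for $t<1/3$ and fails for $t\ge1/3$. A new critical window of width $n^{-1/3}$ opens around capacity, and throughout it the optimal success probability is $\exp(-\Theta(n^{1/3}))$. In particular, online decoding obeys a stretched-exponential strong converse at capacity itself, and even at rates slightly below capacity where block codes are reliable. Table~\ref{tb:regimes} compares the two tasks.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
rate & $C-n^{-t}$ & $C-n^{-t}$ & $C$ & $C+n^{-t}$ & $C+n^{-t}$\\
 & $0<t<1/3$ & $1/3\le t<1/2$ & & $1/3\le t<1/2$ & $0<t<1/3$\\
\hline
block~\cite{TT15,CTT17} & $o(1)$ & $o(1)$ & $\Theta(1)$ & $\sim n^{1-2t}/2\Vmax$ & $\sim n^{1-2t}/2\Vmax$\\
\hline
online (this work) & $\Theta(n^{t})$ & $\Theta(n^{1/3})$ & $\Theta(n^{1/3})$ & $\Theta(n^{1/3})$ & $\sim n^{1-2t}/2\Vmax$\\
\hline
\end{tabular}
\caption{Minus the logarithm of the optimal success probability, for a channel with positive minimal dispersion.}
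\label{tb:regimes}
\end{table}

\paragraph*{Main results.}
The first result is about hypothesis testing, and it drives the converse part of the second.
\begin{enumerate}
\item In Sect.~\ref{sec:hypo} we consider $\ell$ channel outputs together with arbitrary quantum side information. Suppose that part of the message can be decoded reliably, and that the outputs carry only a small rate of information about the rest. We prove that, without knowing the message, one can tell the outputs from the noise $\sigma^{\otimes\ell}$ with constant detection probability and false alarm probability $e^{-\Omega(\sqrt\ell)}$. This holds for any full-rank $\sigma$ relative to which the average relative entropy variance of the outputs is bounded away from zero.

\item In Sect.~\ref{sec:coding} we study the optimal online success probability $\Pon(n,R)$, without feedback, of a memoryless c-q channel with finite-dimensional output and minimal dispersion $\Vmin>0$. For $\delta_n\to0$ we prove
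\begin{align}
-\ln \Pon(n,C+\delta_n)=
\begin{cases}
\Theta(1/|\delta_n|) & \text{if }\delta_n\le -n^{-1/3},\\
\Theta(n^{1/3}) & \text{if }|\delta_n|=O(n^{-1/3}),\\
(1+o(1))\,n\delta_n^2/2\Vmax & \text{if }n^{1/3}\delta_n\to+\infty.
\end{cases}
\end{align}
The cube root persists into the large deviation regime. Let $E$ be the strong converse exponent. If $R>C$ is fixed, close enough to $C$, and $E''(R)>0$, then $-\ln\Pon(n,R)-nE(R)$ lies between $\Omega(n^{1/3})$ and $O(n^{1/3}\ln^{2/3}n)$.
\end{enumerate}

The exponent $1/3$ has a simple heuristic explanation. Favourable noise can put the receiver $h$ nats ahead of schedule, at a cost of about $h^2/n$ in the logarithm of the probability. With that lead it must complete a decoding every $O(h)$ uses, and each one costs a constant factor. The total $h^2/n+n/h$ is smallest at order $n^{1/3}$. The absence of feedback matters. On a binary erasure channel with feedback, repeating each bit until it arrives meets all deadlines at rate $C$ whenever a centred random walk stays non-negative, which has probability of order $n^{-1/2}$. The difficulty in the converse is to show that a constant factor is lost again and again by every code, including codes with no block structure.

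\paragraph*{Related work.}
Moderate deviations below capacity go back to Altu\u{g} and Wagner~\cite{AW14} and Polyanskiy and Verd\'u~\cite{PV10}, and were extended to c-q channels in Refs.~\cite{CTT17,CH17}. The strong converse exponent of c-q channels is due to Mosonyi and Ogawa~\cite{MO17}. Later refinements and extensions, such as Refs.~\cite{CL25,SF26}, also concern block decoding.

Decoding under deadlines has been studied for classical channels. Sahai~\cite{Sahai06} treats error exponents at fixed delay. Closest to the present work are the papers of Lee, Tan and Khisti~\cite{LTK15,LTK16}, who find the moderate deviation constant for streaming over output-symmetric channels. They work below capacity, and their converse uses that the encoder learns the messages causally. Playback delay over erasure channels is analysed in Ref.~\cite{JKW12}, and for a stored file with feedback in Ref.~\cite{MKJW15}. None of these works determines the success probability at or above capacity without feedback, and to our knowledge Theorems~\ref{thm:main} and~\ref{thm:fixed} are new for classical channels too. The scale $\exp(-\Theta(n^{1/3}))$ is familiar from Kesten's work on critical branching Brownian motion with absorption~\cite{Kesten78}, which we do not use.

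Our converse follows a R\'enyi information along the transmission, in the spirit of Arimoto~\cite{Arimoto73}. The divergence of the output of a good block code from the capacity-achieving output was studied in Ref.~\cite{PV14}. The idea of differentiating an entropy with respect to the noise, one site at a time, comes from the generalised area theorem~\cite{MMRU09}. In the quantum setting such derivatives are entangling rates, which are known to be bounded independently of ancillas~\cite{VMV13}. We need their uniform continuity, and derive it from an operator inequality of Lin, Kim and Hsieh~\cite{LKH23}.

\section{Preliminaries}

\subsection{Notation and online coding over quantum channels}

All Hilbert spaces are finite-dimensional and information is measured in nats. Powers and logarithms of positive operators are taken on their supports. We write $x_\pm=\max\{\pm x,0\}$, and $X_+$ for the positive part of an operator. The letter $K$ denotes a constant that may change from line to line.

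A c-q channel $\cW$ maps an arbitrary set to states on a space of dimension $d$, which we take to be spanned by the supports of the outputs. Let $\cI$ be the closure of its image. Success probabilities are continuous in the output states, so we may let encoders use any state in $\cI$.

Let $p(\ell,k)$ be the supremal average success probability for sending $k$ uniform bits in $\ell$ channel uses. It is non-increasing in $k$ and at least $2^{-k}$. For a rate $R>0$ put
\begin{align}
k_m:=\lfloor mR/\ln2\rfloor,\qquad \Pbl(n,R):=p(n,k_n).
\end{align}

\begin{defn}[Online code]
An \emph{online code} of length $n$ and rate $R$ maps a uniform message $B\in\{0,1\}^{k_n}$ to $n$ channel inputs in an arbitrary way. The receiver has a quantum memory, initially trivial. At step $m$ it applies a quantum instrument to its memory and the $m$th output. This produces a new memory and an estimate of bits $k_{m-1}+1,\dots,k_m$ of $B$. The code \emph{succeeds} if all estimates are correct, and $\Pon(n,R)$ is the supremum of the success probability.
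\end{defn}

Clearly $\Pon\le\Pbl$. Surplus message bits can always be fixed to their best value, and estimates can be stored until they are due. Hence $\Pon(n,R)$ is non-increasing in both arguments.

\subsection{Channel parameters}

We write $D(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)$ and $V(\rho\|\sigma)=\Tr\rho(\ln\rho-\ln\sigma)^2-D(\rho\|\sigma)^2$. The capacity $C$ is the maximum of the Holevo quantity $\chi(\PP)=H(\EE\rho)-\EE H(\rho)$ over distributions $\PP$ on $\cI$. The following facts can be found in Ref.~\cite{TT15}. Some maximiser has finite support. All maximisers have the same mean $\sigma^*>0$, and
\begin{align}\label{eq:centre}
\max_{\rho\in\cI}D(\rho\|\sigma^*)=C,\qquad
\max_{\rho\in\cI}D(\rho\|\sigma)\ge C+D(\sigma^*\|\sigma)\quad\text{for all }\sigma.
\end{align}
The dispersions $\Vmin$ and $\Vmax$ are the extreme values of $\EE V(\rho\|\sigma^*)$ over the maximisers. \emph{We assume $\Vmin>0$ throughout.} This implies $C>0$.

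For $s\in(0,1)$ we always write $\alpha=1/(1-s)$. Then $\frac1s\ln\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\|_\alpha$ is the sandwiched R\'enyi divergence of order $\alpha$. It satisfies data processing, and the $\alpha$th power of the norm is convex in $\sigma$~\cite{Beigi13,FL13}. Define
\begin{align}\label{eq:psi}
\psi(s):=\min_{\sigma>0}\max_{\rho\in\cI}\ln\norm{\sigma^{-s/2}\rho\,\sigma^{-s/2}}_\alpha,\qquad
E(R):=\sup_{0<s<1}\{sR-\psi(s)\}.
\end{align}
We use two results on block codes. By Ref.~\cite{MO17},
\begin{align}\label{eq:MO}
-\ln p(\ell,k)\ge\ell\,E\Big(\frac{k\ln2}{\ell}\Big),\qquad
\lim_{n\to\infty}-\frac1n\ln\Pbl(n,R)=E(R).
\end{align}
By Theorem~2 of Ref.~\cite{CTT17},
\begin{align}\label{eq:CTT}
-\ln\Pbl(n,C+\delta_n)=(1+o(1))\frac{n\delta_n^2}{2\Vmax}
\qquad\text{if }\delta_n\to0\text{ and }\sqrt n\,\delta_n\to+\infty.
\end{align}
That theorem is stated for monotone sequences. It holds without monotonicity, and along any sequence of lengths tending to infinity, because we can pass to a monotone subsequence and extend it in a piecewise constant way. Applying \eqref{eq:CTT} with $\delta_n\to0$ slowly and comparing with \eqref{eq:MO} gives
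\begin{align}\label{eq:Equad}
E(C+x)=(1+o(1))\frac{x^2}{2\Vmax}\qquad\text{as }x\searrow0.
\end{align}

Let $\sigma_s$ be a minimiser in \eqref{eq:psi}. For $\rho\in\cI$ define the \emph{tilted state} $\hat\rho$ and the weight $z(\rho)\in(0,1]$ by
\begin{align}\label{eq:tilt}
\big(\sigma_s^{-s/2}\rho\,\sigma_s^{-s/2}\big)^\alpha=e^{\alpha\psi(s)}z(\rho)\,\hat\rho,\qquad\Tr\hat\rho=1.
\end{align}
Let $\hat\chi(\PP)$ be the Holevo quantity of the tilted states, and let $\lambda:=\frac12\lambda_{\min}(\sigma^*)$.

\begin{lem}[Small tilts]\label{lem:tilt}
For $s\le1/4$ we have $sC\le\psi(s)\le sC+Ks^2$. For every sufficiently small $\kappa>0$ there is an $s_0\in(0,1/4]$ such that, for all $s\le s_0$ and all $\PP$, we have $\sigma_s\ge\lambda$, $\hat\chi(\PP)\le C+\kappa$, and
\begin{align}
\hat\chi(\PP)\ge C-2\kappa\quad\Longrightarrow\quad\EE V(\hat\rho\|\sigma_s)\ge\Vmin/2.
\end{align}
\end{lem}
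\begin{proof}
The sandwiched divergence lies between $D$ and the Petz divergence of the same order. Relative to $\sigma^*$ the latter is at most $D(\rho\|\sigma^*)+Ks$, uniformly in $\rho$, by Lemma~7 of Ref.~\cite{CTT17}. With \eqref{eq:centre} this gives $C+D(\sigma^*\|\sigma_s)\le\psi(s)/s\le C+Ks$. Hence $\sigma_s\to\sigma^*$, and $\hat\rho\to\rho$ uniformly, as $s\to0$. It follows that $\hat\chi(\PP)\to\chi(\PP)$ and $V(\hat\rho\|\sigma_s)\to V(\rho\|\sigma^*)$ uniformly. Finally, by weak compactness, $\chi(\PP)\ge C-3\kappa$ implies $\EE V(\rho\|\sigma^*)\ge\frac34\Vmin$ once $\kappa$ is small.
\end{proof}

\subsection{A R\'enyi potential}

Let $\omega=\sum_b\proj{b}_B\otimes\omega_b$ be a non-zero positive operator on $BZ$, not necessarily normalised. A \emph{reference} is a state $\tau$ on $Z$ whose support contains that of $\omega_Z$. It determines a number $\nu>0$ and an \emph{escort state} $\gamma$ on $BZ$ through
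\begin{align}\label{eq:escort}
\nu:=\norm{\tau^{-s/2}\omega\,\tau^{-s/2}}_\alpha,\qquad
\gamma:=\big(\tau^{-s/2}\omega\,\tau^{-s/2}/\nu\big)^\alpha,\qquad\text{so that}\qquad
\omega=\nu\,\tau^{s/2}\gamma^{1-s}\tau^{s/2}.
\end{align}
The \emph{potential} $N_s(\omega)$ is the minimum of $\nu$ over all references. For a normalised state, $-\frac1s\ln N_s$ is the sandwiched conditional R\'enyi entropy. Channels on $Z$ cannot increase $N_s$. We write $\pg(U|Z)$ for the optimal probability of guessing $U$ by measuring $Z$.

\begin{lem}[Potential and escort state]\label{lem:potential}
Let $\tau$ be a reference for $\omega$, with $\nu$ and $\gamma$ as in \eqref{eq:escort}.
\begin{enumerate}
\item[(a)] $N_s(\omega)\le\nu\Tr\tau^s\gamma_Z^{1-s}$. In particular $\gamma_Z=\tau$ if $\tau$ is optimal.
\item[(b)] If $\tau$ is optimal and $s<s'<1$, then $\ln N_{s'}(\omega)\ge\ln N_s(\omega)-(s'-s)H(B|Z)_\gamma$.
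\item[(c)] Let $U=u(B)$, let $\{\cE_u\}$ be an instrument on $Z$, and let $\omega'=\sum_b\proj b\otimes\cE_{u(b)}(\omega_b)$. Then $N_s(\omega')\le\nu\,\pg(U|Z)_\gamma^{1-s}$. In particular $N_s(\omega')\le N_s(\omega)$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:potential}. The fixed-point property in (a) and the convexity behind (b) are known~\cite{HT16}.

\subsection{Derivatives of conditional entropies}

For a unit vector $\Phi$ on a composite system, $\Phi_S$ denotes its marginal on $S$. Write $\Phi$ as a matrix $M$ with $\Phi_S=MM^\dagger$. Then $H(S)_\Phi$ is half the trace of the $C^1$ function $-x^2\ln x^2$ applied to $\left(\begin{smallmatrix}0&M\\M^\dagger&0\end{smallmatrix}\right)$. So the entropy is $C^1$ in $\Phi$, even where the rank changes, and along a smooth path of unit vectors
\begin{align}\label{eq:dH}
\frac{\mathrm d}{\mathrm d\theta}H(S)_\Phi=-2\re\langle\dot\Phi|\ln\Phi_S|\Phi\rangle.
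\end{align}
This leads us to the vector
\begin{align}
h_{Y|Z}(\Phi):=(\ln\Phi_Z-\ln\Phi_{YZ})\,\Phi,
\end{align}
whose inner product with $\Phi$ is $H(Y|Z)_\Phi$.

\begin{lem}[Continuity lemma]\label{lem:modular}
Let $\Phi,\Psi$ be unit vectors on a system with disjoint subsystems $F,Y,Z$, where $\dim Y=d$. Then
\begin{enumerate}
\item[(a)] $\|h_{Y|Z}(\Phi)\|\le\sqrt{2d}$,
\item[(b)] $\|h_{Y|Z}(\Phi)-h_{Y|ZF}(\Phi)\|\le4\big(d\,I(F;Y|Z)_\Phi\big)^{1/4}$,
\item[(c)] $\|h_{Y|Z}(\Phi)-h_{Y|Z}(\Psi)\|\le K\norm{\Phi-\Psi}^{1/8}$, where $K$ depends only on $d$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:modular}.

\section{Hypothesis testing}\label{sec:hypo}

Consider a stretch $Y=Y_1\cdots Y_\ell$ of $d$-dimensional outputs and a quantum system $Q$, which will later be the receiver's memory. Their joint state with a finite classical variable $B$ has the form
\begin{align}\label{eq:window}
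\omega_{BQY}=\sum_b\proj b_B\otimes\omega_b\otimes\rho_{b,1}\otimes\dots\otimes\rho_{b,\ell},
\end{align}
where $\omega_b\ge0$ acts on $Q$ and $\Tr\omega_b$ is the probability of $b$. We test $\omega_{QY}$ against the hypothesis that $Y$ is independent noise.

\begin{thm}[Decodable signals are distinguishable from noise]\label{thm:test}
For all $d$ and $v,\lambda>0$ there is an $\eta\in(0,1/2)$ with the following property. Let $\omega$ be a state of the form \eqref{eq:window}, let $U=u(B)$, and let $\sigma\ge\lambda$ be a state. Suppose that
\begin{align}\label{eq:hyp}
\sum_{i=1}^\ell\EE V(\rho_{B,i}\|\sigma)\ge v\ell,\qquad
\pg(U|QY)\ge1-\eta,\qquad
I(B;Y|UQ)\le\eta\ell.
\end{align}
Then, for every state $\tau$ on $Q$,
\begin{align}\label{eq:concl}
\Tr\big(\omega_{QY}-e^{\eta\sqrt\ell}\,\tau\otimes\sigma^{\otimes\ell}\big)_+>\eta.
\end{align}
\end{thm}

\begin{remark}
The Neyman--Pearson test in \eqref{eq:concl} accepts the signal with probability more than $\eta$ and the noise with probability at most $e^{-\eta\sqrt\ell}$. The undecoded information is allowed to be linear in $\ell$, although the effect we detect is only of order $\sqrt\ell$. For this reason we compare the derivatives of entropies and not their values.
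\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Assume that \eqref{eq:hyp} holds and that \eqref{eq:concl} fails for some $\tau$. We show that $v\le K\eta^{1/16}$, with $K$ depending only on $d$ and $\lambda$. This is a contradiction for small $\eta$. After adding a pure ancilla to $Q$, in both $\omega$ and $\tau$, we may assume that $U$ is guessed by a projective measurement $\{\Pi_u\}$.

\emph{The flow.} Choose purifications $\ket{\omega_b}_{QQ'}$ of $\omega_b$ and $\ket{\phi_{b,i}}_{Y_iY_i'}$ of $\rho_{b,i}$, and set
\begin{align}
\Psi&:=\sum_b\ket b_B\ket b_{B'}\ket{u(b)}_U\ket{\omega_b}\otimes\bigotimes_{i}\ket{\phi_{b,i}},\qquad
\xi_{b,i}:=\big(\ln\rho_{b,i}-\ln\sigma-D(\rho_{b,i}\|\sigma)\big)\phi_{b,i},\\
A_i&:=\sum_b\proj b_{B'}\otimes\big(|\xi_{b,i}\rangle\langle\phi_{b,i}|-|\phi_{b,i}\rangle\langle\xi_{b,i}|\big),\qquad A:=\sum_iA_i.
\end{align}
We have $\xi_{b,i}\perp\phi_{b,i}$ and $\|\xi_{b,i}\|^2=V(\rho_{b,i}\|\sigma)\le K$. So the $A_i$ are anti-Hermitian with $\|A_i\|\le K$, and the vectors $A_i\Psi$ are mutually orthogonal. Hence
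\begin{align}\label{eq:speed}
\|e^{\theta A}\Psi-\Psi\|\le|\theta|\,\|A\Psi\|\le K|\theta|\sqrt\ell.
\end{align}
For a function $f$ of unit vectors let $\partial f(\Phi)$ be the derivative of $f(e^{\theta A}\Phi)$ at $\theta=0$. Let $Z$ be one of $Q$, $UQ$, $BUQ$, and let $Y_{\setminus i}$ denote all outputs except $Y_i$. The flow does not change the marginal on $Z$. Also $A_i$ commutes with $\ln\Phi_{ZY_{\setminus i}}$, so $\re\langle A_i\Phi|\ln\Phi_{ZY_{\setminus i}}|\Phi\rangle=0$. Thus \eqref{eq:dH} gives, for every $\Phi$,
\begin{align}\label{eq:local}
\partial H(Y|Z)(\Phi)=2\sum_i\re\big\langle A_i\Phi\,\big|\,h_{Y_i|ZY_{\setminus i}}(\Phi)\big\rangle.
\end{align}

\emph{Three functionals.} Define
\begin{align}
f_1(\Phi):=D(\Phi_{QY}\|\Phi_Q\otimes\sigma^{\otimes\ell}),\qquad
f_2(\Phi):=H(U|QY)_\Phi,\qquad
f_3(\Phi):=I(B;Y|UQ)_\Phi.
\end{align}
By the chain rule, $f_1-f_2+f_3=-H(Y|BUQ)-\Tr\Phi_Y\ln\sigma^{\otimes\ell}-H(U|Q)$. The last term is constant under the flow. On the orbit of $\Psi$ the outputs remain in a product state given $B$, so the other two terms add up to $\sum_i\EE D(\rho_{B,i}(\theta)\|\sigma)$, where $\rho_{b,i}(\theta)$ is the evolved output. By \eqref{eq:dH},
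\begin{align}\label{eq:sum}
\partial f_1(\Psi)-\partial f_2(\Psi)+\partial f_3(\Psi)=2\sum_i\EE V(\rho_{B,i}\|\sigma)\ge2v\ell.
\end{align}
It remains to bound each derivative on the left by $K\eta^{1/16}\ell$ in modulus.

\emph{The derivative of $f_3$.} In the state $\Psi$, strong subadditivity gives
\begin{align}
\sum_iI(B;Y_i|UQY_{\setminus i})\le\sum_i\big[H(Y_i|UQY_1\cdots Y_{i-1})-H(Y_i|B)\big]=I(B;Y|UQ)\le\eta\ell.
\end{align}
By \eqref{eq:local}, Lemma~\ref{lem:modular}(b) and concavity of the fourth root, $|\partial f_3(\Psi)|\le K\eta^{1/4}\ell$.

\emph{The derivatives of $f_1$ and $f_2$.} Let $f$ be either of these. Up to terms that are constant under the flow, $f$ is a signed sum of terms $H(Y|Z)$ and $\Tr\Phi_Y\ln\sigma^{\otimes\ell}$. The derivative of the latter is $2\sum_i\re\langle A_i\Phi|\ln\sigma_{Y_i}|\Phi\rangle$. So \eqref{eq:local} and Lemma~\ref{lem:modular}(a,c) give
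\begin{align}\label{eq:holder}
|\partial f(\Phi)-\partial f(\Psi)|\le K\ell\norm{\Phi-\Psi}^{1/8}\qquad\text{for all }\Phi.
\end{align}
We claim that there is a unit vector $\Phi$, depending on $f$, with
\begin{align}\label{eq:near}
\norm{\Phi-\Psi}\le3\sqrt\eta,\qquad f(\Phi)\le5\eta\sqrt\ell,\qquad f(e^{\theta A}\Phi)\ge0\text{ for all }\theta.
\end{align}
For $f_2$, normalise $\sum_u(\proj u_U\otimes\Pi_u)\Psi$, which is within $\sqrt\eta$ of $\Psi$. Then $f_2(\Phi)=0$. On the orbit of $\Phi$ the register $U$ remains a function of $B'$, which is traced out. So $U$ is classical and $f_2\ge0$.

For $f_1$ we use the smoothing of Datta and Renner~\cite{DR09}. Put $X=e^{\eta\sqrt\ell}\tau\otimes\sigma^{\otimes\ell}$ and $T=(\omega_{QY}-X)_+$, so that $\omega_{QY}\le X+T$ and $\Tr T\le\eta$. The contraction $G=X^{1/2}(X+T)^{-1/2}$ satisfies $G\omega_{QY}G^\dagger\le X$ and
\begin{align}
1-\re\langle\Psi|G|\Psi\rangle\le\Tr\Big(1-\frac{G+G^\dagger}2\Big)(X+T)=\Tr(X+T)-\Tr X^{1/2}(X+T)^{1/2}\le\eta.
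\end{align}
So $\|G\Psi-\Psi\|\le\sqrt{2\eta}$ and $\|G\Psi\|\ge1-\eta$. The normalisation $\Phi$ of $G\Psi$ has $\Phi_{QY}\le(1-\eta)^{-2}X$. Therefore $f_1(\Phi)\le D(\Phi_{QY}\|\tau\otimes\sigma^{\otimes\ell})\le\eta\sqrt\ell+4\eta$. As $f_1\ge0$ everywhere, the claim follows.

By \eqref{eq:speed}, $e^{\theta A}\Phi$ stays within $K\sqrt\eta$ of $\Psi$ for $|\theta|\le\sqrt{\eta/\ell}$. Take $|\theta|=\sqrt{\eta/\ell}$, with sign opposite to that of $\partial f(\Psi)$. Then \eqref{eq:holder} and \eqref{eq:near} give
\begin{align}
0\le f(e^{\theta A}\Phi)\le5\eta\sqrt\ell-\sqrt{\eta/\ell}\,\big(|\partial f(\Psi)|-K\eta^{1/16}\ell\big).
\end{align}
Hence $|\partial f(\Psi)|\le K\eta^{1/16}\ell$, and \eqref{eq:sum} yields $v\le K\eta^{1/16}$.
\end{proof}

\section{Online channel coding}\label{sec:coding}

\begin{thm}[Moderate deviations for online decoding]\label{thm:main}
Let $\cW$ be a memoryless c-q channel with finite-dimensional output and $\Vmin>0$. For every real sequence $\delta_n\to0$,
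\begin{align}\label{eq:order}
-\ln\Pon(n,C+\delta_n)=\Theta\Big(n(\delta_n)_+^2+\min\Big\{n^{1/3},\frac1{(\delta_n)_-}\Big\}\Big),
\end{align}
where $1/0=\infty$. If moreover $\sqrt n\,\delta_n\to+\infty$, then
\begin{align}\label{eq:iff}
-\ln\Pon(n,C+\delta_n)=(1+o(1))\frac{n\delta_n^2}{2\Vmax}
\qquad\Longleftrightarrow\qquad n^{1/3}\delta_n\to\infty.
\end{align}
\end{thm}

\begin{thm}[Fixed rates above capacity]\label{thm:fixed}
For the same channels there is a $\delta_0>0$ with the following property. If $C<R<C+\delta_0$ and $E$ is twice differentiable at $R$ with $E''(R)>0$, then there are $c_R,K_R>0$ such that, for all large $n$,
\begin{align}
c_R\,n^{1/3}\le-\ln\Pon(n,R)-nE(R)\le K_R\,n^{1/3}(\ln n)^{2/3}.
\end{align}
\end{thm}

\begin{remark}
Some assumption on the dispersion is needed, since a noiseless bit channel has $\Pon(n,C)=1$. The curvature condition holds, for example, at all rates slightly above the capacity of a binary symmetric channel with crossover probability in $(0,1/2)$.
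\end{remark}

Codes are constructed in Sect.~\ref{sec:ach} and the converse bounds are proved in Sect.~\ref{sec:opt}. We fix the constants now. Take $\eta$ from Theorem~\ref{thm:test} with $v=\Vmin/2$ and $\lambda=\frac12\lambda_{\min}(\sigma^*)$. Then take $\kappa\le\eta/3$ and $s_0$ from Lemma~\ref{lem:tilt}. Since $E$ is convex and satisfies \eqref{eq:Equad}, we can choose $\delta_0\le\kappa/2$ so that all slopes of $E$ on $(C,C+\delta_0)$ lie in $(0,s_0)$.

\subsection{Achievability}\label{sec:ach}

Our codes are concatenations of block codes. We first put \eqref{eq:CTT} in a uniform form.

\begin{lem}\label{lem:uniform}
For each $\varepsilon>0$ there are $x_\varepsilon,K_\varepsilon>0$ such that, whenever $0\le x\le x_\varepsilon$ and $k\ln2\le\ell(C+x)$,
\begin{align}
-\ln p(\ell,k)\le(1+\varepsilon)\frac{\ell x^2}{2\Vmax}+K_\varepsilon.
\end{align}
\end{lem}
\begin{proof}
Otherwise there are admissible $\ell_i,k_i$ and $x_i\le1/i$ with $-\ln p(\ell_i,k_i)>(1+\varepsilon)\ell_ix_i^2/2\Vmax+i$. Since $p(\ell,k)\ge2^{-k}$, we have $\ell_i\to\infty$. Apply \eqref{eq:CTT} at length $\ell_i$ with excess rate $(x_i^2+\min\{\sqrt i,\sqrt{\ell_i}\}/\ell_i)^{1/2}$. It gives $-\ln p(\ell_i,k_i)\le(1+o(1))(\ell_ix_i^2+\sqrt i)/2\Vmax$, a contradiction.
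\end{proof}

\begin{prop}[Achievability near capacity]\label{prop:ach}
For each $\varepsilon>0$ there is a $K_\varepsilon'$ such that, for all $n$ and all sufficiently small $|\delta|$,
\begin{align}\label{eq:ach}
-\ln\Pon(n,C+\delta)\le(1+\varepsilon)^2\frac{n\delta_+^2}{2\Vmax}+K_\varepsilon'\min\{n^{1/3},1/\delta_-\}.
\end{align}
\end{prop}
\begin{proof}
Let $R=C+\delta$ and $r_j=\lceil R(j+1)^2/\ln2\rceil$. The receiver guesses the first $r_0$ bits. For $j=1,\dots,J$, the next $r_j$ bits are sent with a block code of length $j^2$. Here $J\le(3n)^{1/3}$ is maximal with $1^2+\dots+J^2\le n$. After block $j$ the receiver holds estimates of all bits due by time $1^2+\dots+(j+1)^2$, so it can meet every deadline. The blocks are independent, and hence
\begin{align}
-\ln\Pon(n,R)\le r_0\ln2-\sum_{j=1}^J\ln p(j^2,r_j),\qquad r_j\ln2\le j^2(C+\delta+K/j).
\end{align}
Apart from a bounded number of bounded terms, Lemma~\ref{lem:uniform} applies with $x=\delta_++K/j$. So the $j$th block costs at most $(1+\varepsilon)^2j^2\delta_+^2/2\Vmax$ plus a constant depending on $\varepsilon$. Summing gives \eqref{eq:ach} with $n^{1/3}$ in place of the minimum.

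Now let $\delta<0$. For $j\ge2K/|\delta|$ the rate of block $j$ is at most $C-|\delta|/2$. For a finitely supported optimal ensemble, Hayashi's bound~\cite{Hayashi07} reads
\begin{align}
1-p(\ell,k)\le4\cdot2^{sk}\big(\EE\Tr\rho^{1-s}(\sigma^*)^s\big)^\ell\le4\cdot2^{sk}e^{-\ell(sC-Ks^2)},\qquad 0<s\le1/2.
\end{align}
Taking $s$ proportional to $|\delta|$ gives $1-p(j^2,r_j)\le4e^{-j^2\delta^2/K}$. So, for a large constant $K'$, the blocks with $j\ge K'/|\delta|$ cost $O(1/|\delta|)$ in total. Each earlier block costs $O(1)$.
\end{proof}

At a fixed rate above capacity we need block codes that lose only a polynomial factor.

\begin{lem}\label{lem:poly}
For all $s\le s_0$ and $\ell\ge2$ there is a $k\ge0$ with $\ln p(\ell,k)+sk\ln2\ge\ell\psi(s)-K\ln\ell$, where $K$ depends only on the channel.
\end{lem}
This is proved in Appendix~\ref{app:poly}. Combining it with \eqref{eq:MO} and letting $\ell\to\infty$ shows that $\psi(s)\le\sup_R\{sR-E(R)\}$. The reverse inequality holds by definition. With \eqref{eq:Equad} and the convexity of $E$ we obtain
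\begin{align}\label{eq:legendre}
\psi(s)=\sup_R\{sR-E(R)\}\quad(s\le s_0),\qquad\psi(s)=sC+\tfrac12\Vmax s^2+o(s^2)\quad(s\searrow0).
\end{align}
For $R$ as in Theorem~\ref{thm:fixed}, put $s_*=E'(R)$ and $g(x)=E(R+x)-E(R)-s_*x$. This function is convex and equals $\Theta(x^2)$ near zero. So, for small $|u|$,
\begin{align}\label{eq:gstar}
\psi(s_*+u)=(s_*+u)R-E(R)+g^*(u),\qquad g^*(u):=\sup_x\{ux-g(x)\}=\Theta(u^2).
\end{align}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
The code builds up a lead in the first half of the transmission and spends it in the second. Constants may depend on $R$. Let $q=\lceil\ln n\rceil$, and say that a block of length $\ell=qj^2\le n$ has \emph{level} $j$. We choose a large constant $a$, then a larger constant $j_0$, and use only levels $j\ge j_0$.

\emph{Two codes at each level.} Apply Lemma~\ref{lem:poly} with $s=s_*+u$ and $u=\pm a/j$, and write $k\ln2=\ell(R+x)$. By \eqref{eq:MO} and \eqref{eq:gstar},
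\begin{align}
\ell g(x)\le-\ln p(\ell,k)-\ell E(R)-s_*\ell x\le\ell\big(ux-g^*(u)\big)+Kq.
\end{align}
Thus $ux-g(x)\ge g^*(u)-Ku^2/a^2\ge g^*(u)/2$ if $a$ is large. It follows that $x$ has the sign of $u$ and that $|x|=\Theta(|u|)$, with constants independent of $a$. The \emph{surplus} $e:=k\ln2-\ell R$ can therefore be given either sign. For large $a$ it satisfies
\begin{align}\label{eq:surplus}
(6R+1)qj\le|e|\le Kqj,\qquad-\ln p(\ell,k)\le\ell E(R)+s_*e+Kq,
\end{align}
where $K$ now depends on $a$ but not on $j_0$.

\emph{The schedule.} Use the levels $j_0,j_0+1,\dots,J,J,\dots,j_0$, with $J$ as large as the total length $n$ permits. Then $J=\Theta((n/q)^{1/3})$, and fewer than $2q(J+1)^2$ uses are left over. By repeating the level $\lceil\sqrt J\rceil$ another $O(J)$ times we reduce the leftover to $O(qJ)$. There are $O(J)$ blocks, and consecutive levels differ by at most one.

Let $h$ be the lead before a block of length $\ell=qj^2$, that is, the number of nats already estimated minus $R$ times the elapsed time. Put $y=h-2R\ell$. By guessing $O(q)$ initial bits we start with $|y|\le1$. Passing to the next block, of length $\ell'$, changes $y$ by $e-2R(\ell'-\ell)$. By \eqref{eq:surplus} this change has the sign of $e$, and its modulus lies between $qj$ and $K_1qj$ for a constant $K_1\ge1$. We choose the sign opposite to that of $y$. The new value of $|y|$ is then at most $\max\{|y|-qj,K_1qj\}$. So $|y|\le2K_1qj$ holds before every block, provided that $j_0\ge2K_1$. If also $j_0\ge2K_1/R$, then $h\ge R\ell$, and all deadlines within the block can be met.

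The initial and final leads are $O(q)$, so the surpluses sum to $O(q)$. The $O(qJ)$ bits still missing at the end are guessed. Summing \eqref{eq:surplus} gives $-\ln\Pon(n,R)\le nE(R)+O(qJ)$, and $qJ=O(n^{1/3}q^{2/3})$.
\end{proof}

\subsection{Optimality}\label{sec:opt}

Fix an online code of length $n$ and rate $R$, where $|R-C|\le\kappa/2$, with success probability $P>0$. We may assume that the memory $Q$ contains a classical record of the estimates made so far. Let $\omega^{(m)}$ be the subnormalised state of $BQ$ after step $m$, restricted to the event that all these estimates are correct. Define the \emph{deficit}
\begin{align}
\Lambda_m(s):=m\psi(s)-sk_n\ln2-\ln N_s(\omega^{(m)}).
\end{align}
As $B$ is uniform, $\Lambda_0(s)=0$. At time $n$ the record equals $B$. Discarding the rest of the memory leaves a classical operator whose potential is $P$, by H\"older's inequality. Hence $N_s(\omega^{(n)})\ge P$, and
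\begin{align}\label{eq:final}
-\ln P\ge n\big(sR-\psi(s)\big)+\Lambda_n(s)-1.
\end{align}
The usual strong converse amounts to $\Lambda_n\ge0$. We will show that online decoding forces the deficit to grow.

Let $\tau$ be an optimal reference for $\omega^{(m)}$, and let $\gamma=\sum_b\proj b\otimes\gamma_b$ be its escort state. By data processing under dephasing of the record, we may take $\tau$ to be block diagonal in the record. The first $k_m$ bits of $B$ can then be read off $Q$ in the state $\gamma$ as well. Consider the window formed by the next $\ell$ outputs $Y$, and let $U$ denote the bits $k_m+1,\dots,k_{m+\ell}$, which fall due in it.

\begin{lem}[Loss in one window]\label{lem:drop}
The deficit is non-decreasing in $m$. There are constants $c,\ell_0>0$, depending only on the channel, such that for $s\le s_0$ and $\ell\ge\ell_0$,
\begin{align}\label{eq:drop}
H(U|Q)_\gamma\ge\ell(C-\kappa)\qquad\Longrightarrow\qquad\Lambda_{m+\ell}(s)-\Lambda_m(s)\ge c\min\{1,s\sqrt\ell\}.
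\end{align}
\end{lem}
\begin{proof}
Let $\rho_{b,1},\dots,\rho_{b,\ell}$ be the outputs in the window, and let $\Omega_{BQY}$ be $\omega^{(m)}$ with these outputs appended. Put $z_b=\prod_iz(\rho_{b,i})$ and $\bar z=\sum_bz_b\Tr\gamma_b\le1$. By \eqref{eq:tilt}, the reference $\tau'=\tau\otimes\sigma_s^{\otimes\ell}$ for $\Omega$ has
\begin{align}
\nu=N_s(\omega^{(m)})\,e^{\ell\psi(s)}\,\bar z^{1-s}\qquad\text{and escort state}\qquad
\Gamma=\sum_b\frac{z_b}{\bar z}\proj b\otimes\gamma_b\otimes\bigotimes_i\hat\rho_{b,i}.
\end{align}
The $\ell$ steps of the receiver form a single instrument on $QY$ whose outcome is an estimate of $U$. Let $\zeta=\Lambda_{m+\ell}(s)-\Lambda_m(s)$. Parts (a) and (c) of Lemma~\ref{lem:potential} give
\begin{align}\label{eq:zeta}
e^{-\zeta}\le\bar z^{1-s}\min\Big\{\pg(U|QY)_\Gamma^{1-s},\ \Tr(\tau')^s\,\Gamma_{QY}^{1-s}\Big\}.
\end{align}
In particular $\zeta\ge0$ for every $\ell\ge1$.

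Now assume the premise of \eqref{eq:drop}, and suppose that $\zeta<c\min\{1,s\sqrt\ell\}$. We will contradict Theorem~\ref{thm:test} for $\sigma=\sigma_s$ and the state
\begin{align}
\hat\Gamma:=\sum_b\proj b\otimes\gamma_b\otimes\bigotimes_i\hat\rho_{b,i}\ \ge\ \bar z\,\Gamma.
\end{align}
We take $c$ small and $\ell_0$ large as the argument requires.

By \eqref{eq:zeta}, both $\bar z$ and $\pg(U|QY)_\Gamma$ are at least $1-2c$. So $\pg(U|QY)_{\hat\Gamma}\ge1-4c\ge1-\eta$. By Fano's inequality, $H(U|QY)_{\hat\Gamma}\le\ln2+4c\ell(C+1)\le\kappa\ell$. Let $\PP$ be the law of $\rho_{B,i}$, with $B$ distributed as in $\gamma$ and $i$ uniform. Since $\hat\Gamma_{BQ}=\gamma$, subadditivity and concavity of the entropy give
\begin{align}
\ell(C-2\kappa)\le I(U;Y|Q)_{\hat\Gamma}\le I(B;Y|Q)_{\hat\Gamma}\le\ell\hat\chi(\PP)\le\ell(C+\kappa).
\end{align}
Hence $I(B;Y|UQ)_{\hat\Gamma}\le3\kappa\ell\le\eta\ell$, and $\EE V(\hat\rho\|\sigma_s)\ge\Vmin/2$ by Lemma~\ref{lem:tilt}. All of \eqref{eq:hyp} holds.

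Let $r=\eta\sqrt\ell\ge4$, and let $w$ be the probability in $\Gamma$ of the projector $\{\Gamma_{QY}>e^r\tau'\}$. Its probability in $\tau'$ is at most $e^{-r}w$. By \eqref{eq:zeta} and data processing for the Petz divergence,
\begin{align}
1-\zeta\le e^{-sr}w+(1-w)^{1-s}\le1-w\,(1-e^{-sr}-s)\le1-\frac w4\min\{1,sr\},
\end{align}
where the last step uses $s\le1/4$ and $r\ge4$. So $w\le4c/\eta$. Therefore
\begin{align}
\Tr(\hat\Gamma_{QY}-e^r\tau')_+\le w+(1-\bar z)\le4c/\eta+2c\le\eta,
\end{align}
which contradicts \eqref{eq:concl}.
\end{proof}

The premise of \eqref{eq:drop} fails only if the receiver is far ahead of schedule. A second R\'enyi order shows that such a lead is itself expensive.

\begin{prop}[Online coding: Optimality]\label{prop:opt}
Let $|R-C|\le\kappa/2$, $0<s<s'\le s_0$ and $\ell_0\le\ell\le n$. Put $\Lambda=c\lfloor n/\ell\rfloor\min\{1,s\sqrt\ell\}$. If
\begin{align}\label{eq:cond}
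1+n\Big(\frac{\psi(s')-\psi(s)}{s'-s}-R\Big)_++\frac{\Lambda}{s'-s}\le\frac{\kappa\ell}2,
\end{align}
then $-\ln\Pon(n,R)\ge n(sR-\psi(s))+\Lambda-1$.
\end{prop}
\begin{proof}
By \eqref{eq:final} it suffices to show that $\Lambda_n(s)\ge\Lambda$ for every code. Suppose not, so that $\Lambda_m(s)<\Lambda$ for all $m$. Since $\Lambda_m(s')\ge0$, Lemma~\ref{lem:potential}(b) gives, for the escort state at time $m$,
\begin{align}
H(B|Q)_\gamma\ge k_n\ln2-m\,\frac{\psi(s')-\psi(s)}{s'-s}-\frac\Lambda{s'-s}.
\end{align}
Let $m\le n-\ell$. The first $k_m$ bits are determined by $Q$, so $H(B|Q)_\gamma\le H(U|Q)_\gamma+(k_n-k_{m+\ell})\ln2$. Using $k_{m+\ell}\ln2\ge(m+\ell)R-1$ and \eqref{eq:cond}, we find
\begin{align}
H(U|Q)_\gamma\ge\ell R-\kappa\ell/2\ge\ell(C-\kappa).
\end{align}
Lemma~\ref{lem:drop} thus applies to $\lfloor n/\ell\rfloor$ disjoint windows and gives $\Lambda_n(s)\ge\Lambda$, a contradiction.
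\end{proof}

In each application we take $\ell=\lceil an^{2/3}\rceil$ for a constant $a\ge1$. The left side of \eqref{eq:cond} will be $O(n^{2/3})$ uniformly in $a$, so that \eqref{eq:cond} holds once $a$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound in \eqref{eq:order} is Proposition~\ref{prop:ach}. For the lower bound, first take $s=\beta n^{-1/3}$, $s'=2s$ and $R=C-s$, where $0<\beta\le1$. By Lemma~\ref{lem:tilt} the second term of \eqref{eq:cond} is at most $Kn^{2/3}$. The third is at most $cn/\sqrt\ell\le cn^{2/3}$. We can therefore fix $a$ independently of $\beta$. For $\beta\le1/(2\sqrt a)$ we have
\begin{align}
\Lambda=(1+o(1))\,c\beta a^{-1/2}n^{1/3},\qquad n(sR-\psi(s))\ge-K\beta^2n^{1/3}.
\end{align}
The first quantity is linear in $\beta$ and the second is quadratic. So for a small fixed $\beta$, Proposition~\ref{prop:opt} gives
\begin{align}\label{eq:critical}
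-\ln\Pon(n,C-\beta n^{-1/3})=\Omega(n^{1/3}).
\end{align}
For general $\delta_n\to0$, let $n'=\min\{n,\lfloor(\beta/(\delta_n)_-)^3\rfloor\}$, which tends to infinity. By monotonicity, $\Pon(n,C+\delta_n)\le\Pon(n',C-\beta n'^{-1/3})$. So \eqref{eq:critical} gives the second term of \eqref{eq:order}. The first term follows from \eqref{eq:MO} and \eqref{eq:Equad}.

If $n^{1/3}\delta_n\to\infty$, then $n^{1/3}=o(n\delta_n^2)$. The left side of \eqref{eq:iff} then follows from Proposition~\ref{prop:ach}, \eqref{eq:CTT} and $\Pon\le\Pbl$. Otherwise, pass to a subsequence on which $n^{1/3}\delta_n$ has a finite limit. If the limit is zero, then $n\delta_n^2=o(n^{1/3})$, and \eqref{eq:order} rules out the left side of \eqref{eq:iff}. If it is positive, apply Proposition~\ref{prop:opt} with $R=C+\delta_n$, $s=\delta_n/\Vmax$ and $s'=2s$. As before, \eqref{eq:cond} holds for large $a$, and $\Lambda=\Omega(n^{1/3})$. By \eqref{eq:legendre},
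\begin{align}
-\ln\Pon(n,C+\delta_n)\ge(1+o(1))\frac{n\delta_n^2}{2\Vmax}+\Omega(n^{1/3}).
\end{align}
Here $n\delta_n^2=\Theta(n^{1/3})$, so the left side of \eqref{eq:iff} fails again.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Take $s=s_*$ and $s'=s_*+n^{-1/3}$. By \eqref{eq:gstar}, $sR-\psi(s)=E(R)$ and the second term of \eqref{eq:cond} is $O(n^{2/3})$. The third is at most $cn^{2/3}$. For large $n$ we have $\Lambda=c\lfloor n/\ell\rfloor=\Omega(n^{1/3})$, and Proposition~\ref{prop:opt} gives the claim.
\end{proof}

\begin{remark}
The bound \eqref{eq:critical} is not an artefact of the earliest deadlines. Suppose that only $\lfloor(mR-\Delta)_+/\ln2\rfloor$ bits are due at time $m$. The proof of Proposition~\ref{prop:opt} is unchanged, except that $\Delta$ is added to the left side of \eqref{eq:cond} and $s\Delta$ is subtracted from the conclusion. So, for small enough $\beta$, \eqref{eq:critical} holds for all $\Delta\le\beta n^{2/3}$.
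\end{remark}

\section{Conclusion}

For c-q channels with positive minimal dispersion, online decoding widens the critical window around capacity from $n^{-1/2}$ to $n^{-1/3}$. Inside the window the optimal success probability is $\exp(-\Theta(n^{1/3}))$, and above it the moderate deviation law of Ref.~\cite{CTT17} is recovered with its exact constant.

We have not determined the constants inside or below the window, and we do not know whether $-n^{-1/3}\ln\Pon(n,C)$ converges. At fixed rates our bounds differ by a factor $(\ln n)^{2/3}$ and are proved only near capacity. The gap would close if the loss per window in Lemma~\ref{lem:drop} could be raised to order $\ln(s\sqrt\ell)$ for large $s\sqrt\ell$. Noisy channels with $\Vmin=0$ also remain open.

\begin{thebibliography}{99}
\bibitem{TT15} M.~Tomamichel and V.~Y.~F.~Tan, ``Second-order asymptotics for the classical capacity of image-additive quantum channels,'' \emph{Commun. Math. Phys.} \textbf{338}, 103--137 (2015).
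\bibitem{CTT17} C.~T.~Chubb, V.~Y.~F.~Tan, and M.~Tomamichel, ``Moderate deviation analysis for classical communication over quantum channels,'' arXiv:1701.03114 (2017).
\bibitem{AW14} Y.~Altu\u{g} and A.~B.~Wagner, ``Moderate deviations in channel coding,'' \emph{IEEE Trans. Inf. Theory} \textbf{60}, 4417--4426 (2014).
\bibitem{PV10} Y.~Polyanskiy and S.~Verd\'u, ``Channel dispersion and moderate deviations limits for memoryless channels,'' \emph{Proc. 48th Allerton Conference}, 1334--1339 (2010).
\bibitem{CH17} H.-C.~Cheng and M.-H.~Hsieh, ``Moderate deviation analysis for classical-quantum channels and quantum hypothesis testing,'' arXiv:1701.03195 (2017).
\bibitem{MO17} M.~Mosonyi and T.~Ogawa, ``Strong converse exponent for classical-quantum channel coding,'' \emph{Commun. Math. Phys.} \textbf{355}, 373--426, arXiv:1409.3562 (2017).
\bibitem{CL25} H.-C.~Cheng and P.-C.~Liu, ``Error exponents for quantum packing problems via an operator layer cake theorem,'' arXiv:2507.06232 (2025).
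\bibitem{SF26} Z.~Song and K.~Fang, ``Second-order classical capacity of several classes of quantum channels,'' arXiv:2612.05246 (2026).
\bibitem{Sahai06} A.~Sahai, ``Why block length and delay behave differently if feedback is present,'' arXiv:cs/0610138 (2006).
\bibitem{LTK15} S.-H.~Lee, V.~Y.~F.~Tan, and A.~Khisti, ``Streaming data transmission in the moderate deviations and central limit regimes,'' \emph{IEEE Trans. Inf. Theory} \textbf{62}, 6816--6830 (2016).
\bibitem{LTK16} S.-H.~Lee, V.~Y.~F.~Tan, and A.~Khisti, ``Exact moderate deviation asymptotics in streaming data transmission,'' arXiv:1604.06848 (2016).
\bibitem{JKW12} G.~Joshi, Y.~Kochman, and G.~W.~Wornell, ``On playback delay in streaming communication,'' \emph{Proc. IEEE ISIT} (2012).
\bibitem{MKJW15} K.~Mahdaviani, A.~Khisti, G.~Joshi, and G.~Wornell, ``Playback delay in on-demand streaming communication with feedback,'' \emph{Proc. IEEE ISIT} (2015).
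\bibitem{Kesten78} H.~Kesten, ``Branching Brownian motion with absorption,'' \emph{Stochastic Process. Appl.} \textbf{7}, 9--47 (1978).
\bibitem{Arimoto73} S.~Arimoto, ``On the converse to the coding theorem for discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory} \textbf{19}, 357--359 (1973).
\bibitem{PV14} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory} \textbf{60}, 5--21 (2014).
\bibitem{MMRU09} C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke, ``The generalized area theorem and some of its consequences,'' \emph{IEEE Trans. Inf. Theory} \textbf{55}, 4793--4821 (2009).
\bibitem{VMV13} K.~Van~Acoleyen, M.~Mari\"en, and F.~Verstraete, ``Entanglement rates and area laws,'' \emph{Phys. Rev. Lett.} \textbf{111}, 170501 (2013).
\bibitem{LKH23} T.-C.~Lin, I.~H.~Kim, and M.-H.~Hsieh, ``A new operator extension of strong subadditivity of quantum entropy,'' \emph{Lett. Math. Phys.} \textbf{113}, arXiv:2211.13372 (2023).
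\bibitem{Beigi13} S.~Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' \emph{J. Math. Phys.} \textbf{54}, 122202 (2013).
\bibitem{FL13} R.~L.~Frank and E.~H.~Lieb, ``Monotonicity of a relative R\'enyi entropy,'' \emph{J. Math. Phys.} \textbf{54}, 122201 (2013).
\bibitem{HT16} M.~Hayashi and M.~Tomamichel, ``Correlation detection and an operational interpretation of the R\'enyi mutual information,'' \emph{J. Math. Phys.} \textbf{57}, 102201 (2016).
\bibitem{DR09} N.~Datta and R.~Renner, ``Smooth entropies and the quantum information spectrum,'' \emph{IEEE Trans. Inf. Theory} \textbf{55}, 2807--2815 (2009).
\bibitem{Hayashi07} M.~Hayashi, ``Error exponent in asymmetric quantum hypothesis testing and its application to classical-quantum channel coding,'' \emph{Phys. Rev. A} \textbf{76}, 062301 (2007).
\bibitem{CV20} E.~A.~Carlen and A.~Vershynina, ``Recovery map stability for the data processing inequality,'' \emph{J. Phys. A} \textbf{53}, 035204 (2020).
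\bibitem{AF04} R.~Alicki and M.~Fannes, ``Continuity of quantum conditional information,'' \emph{J. Phys. A} \textbf{37}, L55 (2004).
\bibitem{HN03} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory} \textbf{49}, 1753--1768 (2003).
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}

We use Stein's interpolation theorem for Schatten norms, as in Ref.~\cite{Beigi13}. If $f$ is a bounded holomorphic matrix function on the strip $0\le\re z\le1$, and $1/p=(1-r)/p_0+r/p_1$ with $0<r<1$, then
\begin{align}
\|f(r)\|_p\le\sup_t\|f(it)\|_{p_0}^{1-r}\,\sup_t\|f(1+it)\|_{p_1}^r.
\end{align}
For a state $\mu$ on $Z$, the function $\mu^{z/2}\gamma_Z^{-z/2}\gamma^{z/2}$ has operator norm at most one on $\re z=0$. It has $2$-norm at most one on $\re z=1$, as one sees by tracing out $B$. Hence
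\begin{align}\label{eq:interp}
\big\|\mu^{r/2}\gamma_Z^{-r/2}\gamma^{r}\gamma_Z^{-r/2}\mu^{r/2}\big\|_{1/r}\le1,\qquad0<r<1.
\end{align}

(a) Let $q=\Tr\tau^s\gamma_Z^{1-s}$. Take a polar decomposition $\tau^{s/2}\gamma_Z^{(1-s)/2}=\sqrt q\,W\mu^{1/2}$, with $W$ unitary and $\mu$ a state. Then $\tilde\tau=W\mu W^\dagger$ is a reference. By \eqref{eq:escort}, $W^\dagger\tilde\tau^{-s/2}\omega\,\tilde\tau^{-s/2}W$ is $\nu q$ times the operator in \eqref{eq:interp} with $r=1-s$. So $N_s(\omega)\le\nu q$. If $\tau$ is optimal then $q\ge1$, which forces $\gamma_Z=\tau$.

(b) Let $u=s'-s$ and $X=\tau^{-s'/2}\gamma^{s'}\tau^{-s'/2}$. Since $\tau=\gamma_Z$, H\"older's inequality and \eqref{eq:interp} give $\Tr\omega X\le\|\mu^{-s'/2}\omega\,\mu^{-s'/2}\|_{1/(1-s')}$ for every reference $\mu$. Write $\gamma=\sum_i\pi_i\proj i$ with $\pi_i>0$. Dropping non-negative off-diagonal terms, and then using Jensen's inequality twice, we obtain
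\begin{align}
N_{s'}(\omega)\ge\Tr\omega X=\nu\sum_{i,j}\pi_i^{1-s}\pi_j^{s'}\big|\langle i|\tau^{-u/2}|j\rangle\big|^2
\ge\nu\sum_i\pi_i^{1+u}e^{-u\langle i|\ln\tau|i\rangle}\ge\nu\,e^{-uH(B|Z)_\gamma}.
\end{align}

(c) Dilate each $\cE_u$ to a single operator $V_u$ followed by a partial trace, so that $\sum_uV_u^\dagger V_u=1$. By data processing we may omit the partial trace. Take the reference $\tau'=\sum_uV_u\tau V_u^\dagger$, write $\gamma=\sum_b\proj b\otimes\gamma_b$, and let
\begin{align}
f(z)=\sum_b\proj b\otimes(\tau')^{-z/2}\,V_{u(b)}\,\tau^{z/2}\gamma_b^{(1-z)/2}.
\end{align}
Then $N_s(\omega')\le\nu\|f(s)\|_{2\alpha}^2$. Since $V_u\tau V_u^\dagger\le\tau'$, we have $\|f(1+it)\|_\infty\le1$. The positive operators $\tau^{-it/2}V_u^\dagger V_u\tau^{it/2}$ sum to at most the identity, so $\|f(it)\|_2^2\le\pg(U|Z)_\gamma$. Interpolation gives the claim.\qed

\section{Proof of Lemma~\ref{lem:modular}}\label{app:modular}

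Let $G$ be the complement of $FYZ$, and define
\begin{align}
\Delta_1=\Phi_Z\otimes\Phi_{FG}^{-1},\qquad\Delta_2=\Phi_{ZF}\otimes\Phi_G^{-1}.
\end{align}
By the Schmidt decomposition, $h_{Y|Z}(\Phi)=(\ln\Delta_1)\Phi$ and $h_{Y|ZF}(\Phi)=(\ln\Delta_2)\Phi$. It also gives $\langle\Phi|\Delta_1|\Phi\rangle=\Tr\Phi_Z\Pi_{YZ}\le d$, where $\Pi_{YZ}$ is the support projector of $\Phi_{YZ}$. In the same way, $\Delta_1^{-1}$ and $\Delta_2^{-1}$ have expectation at most $d$.

We argue as if all marginals were invertible. In general, mix $\Phi_{ZF}$ and $\Phi_{FG}$ with weight $\varepsilon$ of the maximally mixed state, and form $\Delta_1,\Delta_2$ from these states and their marginals, keeping the vector $\Phi$ fixed. The bound $d$ becomes $d/(1-\varepsilon)$, and the vectors $(\ln\Delta_j)\Phi$ converge to those above as $\varepsilon\to0$.

(a) This follows from $\ln^2x\le x+1/x$.

(b) Lemma~1 of Ref.~\cite{LKH23} states that $\rho_Z^{-1}\otimes\sigma_{FG}\le\rho_{ZF}^{-1}\otimes\sigma_G$ for all positive definite states $\rho_{ZF}$ and $\sigma_{FG}$. Hence $\Delta_2\le\Delta_1$. We continue with a resolvent estimate of the kind used in Ref.~\cite{CV20}. Put
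\begin{align}
T_t=\frac t{t+\Delta_2}-\frac t{t+\Delta_1},\qquad\text{so that}\qquad\ln\Delta_1-\ln\Delta_2=\int_0^\infty T_t\,\frac{\mathrm dt}t.
\end{align}
We have $0\le T_t\le1$, $T_t\le t\Delta_2^{-1}$ and $T_t\le\Delta_1/t$. So $r(t)=\langle\Phi|T_t|\Phi\rangle$ satisfies $\|T_t\Phi\|^2\le r(t)\le d\min\{t,1/t\}$. Also $\int r\,\mathrm dt/t=I(F;Y|Z)$. By H\"older's inequality,
\begin{align}
\|(\ln\Delta_1-\ln\Delta_2)\Phi\|\le\int r^{1/2}\frac{\mathrm dt}t
\le\Big(\int r\,\frac{\mathrm dt}t\Big)^{1/4}\Big(\int r^{1/3}\frac{\mathrm dt}t\Big)^{3/4}
\le I(F;Y|Z)^{1/4}\big(6d^{1/3}\big)^{3/4},
\end{align}
and $6^{3/4}<4$.

(c) We use an auxiliary mixture, in the spirit of Ref.~\cite{AF04}. Let $\varepsilon=\|\Phi-\Psi\|$. By (a) we may assume that $0<\varepsilon\le1/4$. Put $\Psi_0=\Psi$, $\Psi_1=\Phi$ and $\Psi_2=(\Phi-\Psi)/\varepsilon$, with weights $q_0=q_1=(1-\varepsilon)/2$ and $q_2=\varepsilon$. With two new registers define
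\begin{align}
\Xi=\sum_{j=0}^2\sqrt{q_j}\,\ket j_J\ket j_{J'}\Psi_j,\qquad L=\ln\Xi_Z-\ln\Xi_{YZ}.
\end{align}
The $j$th components of $h_{Y|Z}(\Xi)$ and $h_{Y|ZJ}(\Xi)$ are $\sqrt{q_j}\,L\Psi_j$ and $\sqrt{q_j}\,h_{Y|Z}(\Psi_j)$, respectively.

The state $\sum_jq_j\proj{\Psi_j}$ has rank at most two, and its expectation in $\Psi$ is at least $1-2\varepsilon$. Its entropy is therefore at most $2\sqrt\varepsilon$. By data processing, this entropy bounds $I(J;Y|Z)_\Xi$. Part (b) now gives $\|L\Psi_j-h_{Y|Z}(\Psi_j)\|\le K\varepsilon^{1/8}$ for $j=0,1$. Part (a) gives $\sqrt\varepsilon\,\|L\Psi_2\|\le\sqrt{2d}$, that is, $\|L\Phi-L\Psi\|\le\sqrt{2d\varepsilon}$. The triangle inequality completes the proof.\qed

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

The state $\sigma_s$ is an interior minimiser of the maximum over $\rho\in\cI$ of the smooth convex functions $\sigma\mapsto\Tr(\sigma^{-s/2}\rho\,\sigma^{-s/2})^\alpha$. By the first-order condition, there is a finitely supported $\PP$ on $\{\rho:z(\rho)=1\}$ such that $\sigma_s$ also minimises the $\PP$-average of these functions. Lemma~\ref{lem:potential}(a), applied to the operator with blocks $\PP(\rho)^{1-s}\rho$, gives $\EE\hat\rho=\sigma_s$.

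From now on let $\sigma=\sigma_s^{\otimes\ell}$, let $\rho$ be a product of $\ell$ independent samples of $\PP$, and let $S=e^{\alpha\ell\psi(s)}\ge1$. Then
\begin{align}
\EE\big(\sigma^{-s/2}\rho\,\sigma^{-s/2}\big)^\alpha=S\sigma.
\end{align}
Let $\cP$ be the pinching onto the $v\le(\ell+1)^d$ eigenspaces of $\sigma$, and put $L=\sigma^{-1}\cP(\rho)$. Note that $(\cP(\sigma^{-s/2}\rho\,\sigma^{-s/2}))^\alpha=\sigma L^\alpha$ and $1<\alpha\le2$. The operator Jensen inequality and the pinching inequality $X\le v\cP(X)$ give, respectively,
\begin{align}
\EE L^\alpha\le S,\qquad\EE\Tr\sigma L^\alpha\ge S/v^2.
\end{align}
Eigenvalues of $L$ below $1/(2v^2)$ contribute at most $S/(2v^2)$ to the second expression. The others are at most $\lambda^{-\ell}$, so they lie in $O(\ell)$ dyadic intervals. Hence there is a $t>0$ for which the projector $\Pi=\{L\ge t\}$ satisfies
\begin{align}
\beta:=\EE\Tr\sigma\Pi\ge St^{-\alpha}\ell^{-K},\qquad\EE\Pi\le St^{-\alpha},\qquad\cP(\rho)\ge t\sigma\Pi.
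\end{align}

Let $M=2^k$ be the largest power of two not exceeding $1+t^\alpha/(8S)$, so that $M\ge t^\alpha/(16S)$. Draw $M$ independent codewords, and decode with the square-root measurement $\{D_m\}$ of their projectors $\Pi_m$. The $D_m$ commute with $\sigma$. The Hayashi--Nagaoka inequality~\cite{HN03} states that $1-D_1\le2(1-\Pi_1)+4\sum_{m\ne1}\Pi_m$. Therefore
\begin{align}
p(\ell,k)\ge\EE\Tr\cP(\rho_1)D_1\ge t\,\EE\Tr\sigma\Pi_1D_1\ge t\beta\big(1-4(M-1)St^{-\alpha}\big)\ge t\beta/2.
\end{align}
Since $1+\alpha s=\alpha$, we conclude that $p(\ell,k)M^s\ge t^\alpha\beta S^{-s}/32\ge e^{\ell\psi(s)}\ell^{-K}/32$.\qed

\end{document}
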